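\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\LCA}{\mathcal{L}(\nabla,\bullet)}
\newcommand{\ML}{\mathcal{L}(\Box)}
\newcommand{\KCA}{\mathbf{K}^{\nabla\bullet}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LS}{\mathbb{G}}
\newcommand{\bx}{\blacksquare}
\newcommand{\dm}{\blacklozenge}
\newcommand{\Log}{\mathrm{Log}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Contingency and accident over Lemmon--Scott frames:\\ finite axiomatizations and their limits}
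\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bimodal logic of contingency and accident has been axiomatized over a handful of frame classes. We study it over the frames of the Lemmon--Scott axioms $\Diamond^k\Box^lp\to\Box^m\Diamond^np$, where by symmetry $k\le m$, and ask when it suffices to add finitely many axiom schemas to Fan's minimal system. For $k=0$ we give the full answer: this suffices if and only if $l\le\max(n,1)$ or $m\le l+1+\min(n,1)$. In particular, over the frames of $\Box^2p\to\Box^4p$ the logic is not finitely axiomatizable, nor even axiomatizable with a bounded number of variables. For $k\ge1$ we give a finite axiomatization whenever $n\ge1$ or $l\le1$ or $m<k+l$, and leave the remaining family open. All our finite systems are explicit and strongly complete.
\end{abstract}

\section{Introduction}

Contingency and accident are among the best known non-normal modalities. A proposition is contingent when both it and its negation are possible, and accidental when it holds without holding necessarily. Read epistemically, the two notions become `ignorance whether' and `unknown truth'. Logics with contingency as their only primitive go back to Montgomery and Routley~\cite{MR66}, and were axiomatized over the familiar frame classes in~\cite{Hum95,Kuhn95,Zolin99,FWD15}. Logics of accident were developed in~\cite{Marcos05,Steinsvold08,GV16}.

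Fan~\cite{Fan19} brought the two operators together in a language $\LCA$. His main results are finite, strongly complete axiomatizations over all frames and over the serial, the transitive and the reflexive frames. In a sequel~\cite{Fan21} he added the Euclidean frames and some of their subclasses, and developed a notion of bisimulation. Tableaux for essence and contingency are given in~\cite{VY21}, and a neighbourhood semantics in~\cite{FanNbh}.

There are also general methods for related languages. Gilbert and Venturi~\cite{GV16} transfer completeness from normal modal logics to logics of accident by translation, when the frame class behaves well under the addition of reflexive arrows, and Yago~\cite{Yago26} develops this strategy for other languages. Ding and Yang~\cite{DY26} give a recipe for axiomatizing a large class of bundled operators. Sierra Miranda, Wang and Zenger~\cite{SWZ26} give labelled sequent calculi for non-contingency over frames defined by path conditions.

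In standard modal logic, the completeness theorems for the familiar classes are all instances of one theorem of Lemmon and Scott~\cite{LS77}: the formula $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ axiomatizes the class $\LS(k,l,m,n)$ of frames satisfying
$$\forall x,y,z\,\big(xR^ky\land xR^mz\to\exists w\,(yR^lw\land zR^nw)\big).$$
Since $\LS(k,l,m,n)=\LS(m,n,k,l)$, we always assume $k\le m$. One might expect the same theorem to hold for $\LCA$, with suitably modified axioms. We show that much of it does, and that some of it fails. Here `axiomatizable' refers to adding axiom schemas to the minimal system of~\cite{Fan19}, with its rules unchanged.

\begin{theorem}\label{thm.main}
Let $k\le m$, and let $\Lambda$ be the set of $\LCA$-formulas valid on $\LS(k,l,m,n)$.
\begin{enumerate}
\item[(1)] If $k=0$, then $\Lambda$ is finitely axiomatizable if and only if
$$l\le\max(n,1)\quad\text{or}\quad m\le l+1+\min(n,1).$$
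Otherwise $\Lambda$ has no axiomatization with a bounded number of variables.
\item[(2)] If $k\ge1$, then $\Lambda$ is finitely axiomatizable provided that $n\ge1$ or $l\le1$ or $m<k+l$.
\end{enumerate}
In each positive case there is an explicit finite system that is sound and strongly complete.
\end{theorem}

Thus the question is decided for every Lemmon--Scott condition except those with $n=0$, $k\ge1$, $l\ge2$ and $m\ge k+l$, which we do not settle. To our knowledge, no finitely axiomatizable normal modal logic was previously known to have an $\LCA$-fragment that is not finitely axiomatizable.

The paper provides the following:
\begin{enumerate}
\item An identification of the extensions of the minimal system with the normal extensions of $\mathbf{KD}$, which handles the familiar frame classes at once (Sec.~\ref{sec.exp}, Sec.~\ref{sec.ext})
\item Finite axiomatizations in the positive cases of Thm.~\ref{thm.main}, and also for finite combinations of conditions each having $k\ge1$ and either $n\ge1$ or $m<k+l$ (Sec.~\ref{sec.pos})
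\item Two families of finite frames which establish the negative cases (Sec.~\ref{sec.neg})
\end{enumerate}

\section{Syntax and semantics}\label{sec.syn}

We fix a countably infinite set of propositional variables.

\begin{definition}
The language $\LCA$ is given by
$$\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bullet\phi.$$
We write $\Delta\phi$ for $\neg\nabla\phi$ and $\circ\phi$ for $\neg{\bullet}\phi$. In a Kripke model $\M=\lr{S,R,V}$ the modal clauses are:
\[
\begin{array}{|lll|}
\hline
\M,s\vDash\nabla\phi&\iff&\M,t\vDash\phi\text{ and }\M,u\nvDash\phi\text{ for some }t,u\in R(s)\\
\M,s\vDash\bullet\phi&\iff&\M,s\vDash\phi\text{, and }\M,t\nvDash\phi\text{ for some }t\in R(s)\\
\hline
\end{array}
\]
The standard modal language, with its usual semantics, is denoted $\ML$.
\end{definition}

\begin{definition}[System $\KCA$~\cite{Fan19}]
The axioms of $\KCA$ are all instances of tautologies and of
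\[
\begin{array}{ll}
\bullet\phi\to\phi&\nabla\phi\lra\nabla\neg\phi\\
\bullet(\psi\to\phi)\land\phi\to\bullet\phi&\nabla(\phi\land\psi)\to\nabla\phi\vee\nabla\psi\\
\bullet(\phi\land\psi)\to\bullet\phi\vee\bullet\psi\qquad&\nabla\phi\to\bullet\phi\vee\bullet\neg\phi\\
\multicolumn{2}{l}{\bullet(\phi\to\psi)\land\bullet(\neg\phi\to\chi)\to\nabla\phi.}
\end{array}
\]
Its rules are modus ponens and, for $O\in\{\Delta,\circ\}$, the rules `from $\phi$ infer $O\phi$' and `from $\phi\lra\psi$ infer $O\phi\lra O\psi$'.
\end{definition}

\begin{theorem}[Fan~\cite{Fan19}]\label{thm.fan}
An $\LCA$-formula is provable in $\KCA$ iff it is valid on all frames.
\end{theorem}

A \emph{logic} is a set of $\LCA$-formulas that includes $\KCA$ and is closed under its rules and under uniform substitution. The least logic including $\Gamma$ is $\KCA\oplus\Gamma$, and logics of this form with $\Gamma$ finite are \emph{finitely axiomatizable}. The rules preserve validity on each frame, so the set $\Log(\CC)$ of formulas valid on a class $\CC$ is a logic. A logic is \emph{strongly complete} for $\CC$ if every set consistent in it is satisfiable on a frame in $\CC$.

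A \emph{path of length $j$} is a sequence $x_0\dots x_j$ with $x_iRx_{i+1}$ for all $i<j$. We then write $x_0R^jx_j$, and call $x_j$ a \emph{$j$-successor} of $x_0$ and $x_0$ a \emph{$j$-predecessor} of $x_j$. The \emph{height} of a state is the supremum of the lengths of the paths starting from it. A \emph{dead end} is a state of height $0$. When the parameters are clear, $g$ denotes $\Diamond^k\Box^lp\to\Box^m\Diamond^np$.

\section{Expressivity results}\label{sec.exp}

The language $\LCA$ cannot tell a dead end from a state that sees only itself. This section shows that it can otherwise express necessity.

\begin{definition}
Let $\F=\lr{S,R}$ be a frame. A state $x$ is \emph{terminal} if $R(x)\subseteq\{x\}$. The frame $\F_+=\lr{S,R_+}$ is obtained by putting a loop on every terminal state, and $\F_-=\lr{S,R_-}$ by removing the loops from all terminal states. We use the same notation for models. A path is \emph{proper} if none of its states, except possibly in the last position, is terminal.
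\end{definition}

The first operation is the familiar reflexivization of dead ends~\cite{Hum95,FWD15}, and the second is the mirror reduction of~\cite{Fan19}. The three frames have the same terminal states and the same proper paths, namely the paths of $\F_-$. A path that reaches a terminal state stays there. Hence a path of positive length is proper iff its penultimate state is not terminal.

We define
$$\bx\phi:=(\phi\land\circ\phi)\vee(\Delta\phi\land\bullet\neg\phi),\qquad\dm\phi:=\neg\bx\neg\phi.$$
For $\alpha\in\ML$, let $\alpha^\bx$ result from replacing $\Box$ with $\bx$. For $\phi\in\LCA$, let $\phi^\Box$ be the equivalent $\ML$-formula obtained by rewriting $\nabla\psi$ as $\Diamond\psi\land\Diamond\neg\psi$ and $\bullet\psi$ as $\psi\land\Diamond\neg\psi$.

\begin{proposition}\label{prop.box}
Let $s$ be a state of a model $\M$.
\begin{enumerate}
\item[(i)] Each $\phi\in\LCA$ has the same truth value at $s$ in $\M$, $\M_+$ and $\M_-$.
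\item[(ii)] For each $\alpha\in\ML$, we have $\M,s\vDash\alpha^\bx$ iff $\M_+,s\vDash\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both items are shown by induction. For (i), the relations differ only at terminal states, where $\nabla\psi$ and $\bullet\psi$ are always false.

For (ii), if $s$ is a dead end, then $\bx\psi$ holds at $s$ iff $\psi$ does. Suppose that $s$ has a successor. If $s\vDash\psi$, then $\bx\psi$ reduces to $\circ\psi$, which says that all successors satisfy $\psi$. If $s\nvDash\psi$, then $\bx\psi$ reduces to $\Delta\psi\land\bullet\neg\psi$, which says that the successors agree on $\psi$ and one of them satisfies it.
\end{proof}

In particular, $\LCA$ and $\ML$ are equally expressive on serial models.\footnote{The preprint of~\cite{Fan19} asserts the contrary. A correction to the expressivity results of that paper appears in~\cite{Fan21}, and we claim no novelty for this observation.}

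\begin{definition}
A \emph{morphism} from $\G$ to $\F$ is a bounded morphism from $\G_+$ to $\F_+$. A state $r$ of $\F$ is \emph{covered by} a class $\CC$ if it lies in the range of a morphism from some $\G\in\CC$ to $\F$.
\end{definition}

By Prop.~\ref{prop.box}(i), a morphism preserves the truth of $\LCA$-formulas when the valuation is pulled back. By a \emph{homomorphism} we mean a map that merely preserves arrows.

\begin{fact}\label{fact.morph}\
\begin{enumerate}
\item[(i)] If $f:\G\to\F$ is a morphism, then every proper path from $f(a)$ is the image of a path of $\G$ from $a$.
\item[(ii)] Let $\F=\lr{S,R}$ be serial and $f:\G\to\F$ a homomorphism. Suppose that $f$ maps the successors of $a$ onto $R(f(a))$ whenever $f(a)$ is not terminal. Then $f$ is a morphism.
\end{enumerate}
\end{fact}

\begin{proof}
For (i), if $f(a)$ is not terminal, then neither is $a$, so $a$ has the same successors in $\G$ and $\G_+$. Now use the back condition repeatedly. For (ii), only terminal $f(a)$ need be considered. Then $a$ has a successor in $\G_+$, and all such successors are mapped to $f(a)$.
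\end{proof}

\section{Extensions of the minimal system}\label{sec.ext}

\begin{proposition}\label{prop.iso}
The map $\Lambda\mapsto\{\alpha\mid\alpha^\bx\in\Lambda\}$ is an isomorphism from the lattice of logics onto the lattice of normal extensions of $\mathbf{KD}$. Its inverse is $L\mapsto\{\phi\mid\phi^\Box\in L\}$, and it sends $\KCA\oplus\Gamma^\bx$ to $\mathbf{KD}\oplus\Gamma$.
\end{proposition}

\begin{proof}
Both translations commute with substitution and with the Boolean connectives. By Prop.~\ref{prop.box} and Thm.~\ref{thm.fan}, $\alpha\in\mathbf{KD}$ implies $\alpha^\bx\in\KCA$. Every logic is closed under replacement of equivalents. So the image of a logic includes $\mathbf{KD}$ and is closed under modus ponens, substitution and replacement of equivalents, and hence is normal. Conversely, if $L\supseteq\mathbf{KD}$ is normal, then $\{\phi\mid\phi^\Box\in L\}$ contains all valid formulas and is closed under substitution and the rules of $\KCA$.

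By Prop.~\ref{prop.box}, $\phi\lra(\phi^\Box)^\bx$ is valid on all frames and $\alpha\lra(\alpha^\bx)^\Box$ on all serial frames. These formulas therefore belong to $\KCA$ and $\mathbf{KD}$ respectively, so the two monotone maps are mutually inverse. Finally, a logic includes $\Gamma^\bx$ iff its image includes $\Gamma$.
\end{proof}

The next result is the counterpart for $\LCA$ of the transfer method of~\cite{GV16}.

\begin{corollary}\label{cor.transfer}
Suppose that $\mathbf{K}\oplus\Gamma$ is sound and strongly complete for $\CC$, and that $\F\in\CC$ implies $\F_+\in\CC$. Then $\KCA\oplus\Gamma^\bx$ is sound and strongly complete for $\CC$.
\end{corollary}

\begin{proof}
Soundness follows from Prop.~\ref{prop.box}(ii). If $X$ is consistent, then $X^\Box$ is consistent in $\mathbf{KD}\oplus\Gamma$, hence in $\mathbf{K}\oplus\Gamma$, and so is satisfiable on $\CC$.
\end{proof}

Seriality, reflexivity, transitivity, symmetry, Euclideanity and convergency all pass from $\F$ to $\F_+$; for the last three, note that dead ends have no predecessors. So the corollary covers every combination of them. It also gives the first cases of Thm.~\ref{thm.main}.

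\begin{corollary}\label{cor.easy}
If $m\le l+1$, then $\KCA\oplus g^\bx$ is sound and strongly complete for $\LS(0,l,m,n)$.
\end{corollary}

\begin{proof}
Let $\F$ be in the class and $xR_+^mz$. If $xR^mz$, then a witness $w$ exists already in $\F$. Otherwise $z$ is a dead end and $xR^jz$ for some $j\le m-1\le l$, so $w=z$ is a witness in $\F_+$. Thus Cor.~\ref{cor.transfer} applies.
\end{proof}

In general $g^\bx$ is not sound, because the added loops create new paths. We shall restrict attention to proper paths by means of \emph{guarded diamonds}:
$$\lr{0}_q\phi:=\phi,\qquad\lr{j}_q\phi:=\dm^{j-1}(\bullet q\land\dm\phi)\quad(j\ge1).$$
Since $\bullet q$ fails at terminal states, $\lr{j}_q\phi$ implies that a proper path of length $j$ leads to a $\phi$-state. Conversely, such a path with $j\geq 1$ verifies $\lr{j}_q\phi$ if $q$ is true exactly at its penultimate state.

Call a formula a \emph{Sahlqvist axiom} if it is equivalent over all frames to $(\neg\beta)^\bx$, where $\beta$ is built with $\land$ and $\Diamond$ from $\top$, formulas $\Box^jp$ and negative formulas. Note that $\bullet q$ is equivalent to $q\land\dm\neg q$, so guarded diamonds may be used as well. By Sahlqvist's theorem~\cite[Thm.~4.42]{BRV01}, a normal modal logic axiomatized over $\mathbf{KD}$ by such formulas $\neg\beta$ is strongly complete for the serial frames validating them.

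\begin{lemma}[Covering Lemma]\label{lem.cover}
Let $\Gamma$ be a set of Sahlqvist axioms valid on $\CC$. If every state of every serial frame validating $\Gamma$ is covered by $\CC$, then $\KCA\oplus\Gamma$ is sound and strongly complete for $\CC$.
\end{lemma}

\begin{proof}
By Prop.~\ref{prop.iso} and Sahlqvist's theorem, a consistent set is satisfied at a state of a serial frame validating $\Gamma$. Pull the valuation back along a morphism covering that state.
\end{proof}

\section{Finite axiomatizations}\label{sec.pos}

All axioms in this section are Sahlqvist axioms. To derive a frame condition from their validity, we interpret each guard variable by the singleton just described, and a variable $p$ for which $\bx^jp$ is required at $x$ by $R^j(x)$.

\subsection{Systems with one guarded axiom}

Consider the axiom
$$(G^-)\qquad\neg\big(\lr{k}_{q_1}\bx^lp\land\lr{m}_{q_2}\bx^n\neg p\big).$$
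It is valid on $\LS(k,l,m,n)$, since $R_-\subseteq R\subseteq R_+$. A serial frame validating it satisfies
\begin{equation}\label{eq.guard}
xR_-^ky\text{ and }xR_-^mz\quad\Longrightarrow\quad R^l(y)\cap R^n(z)\ne\emptyset.
\end{equation}

\begin{theorem}\label{thm.guard}
$\KCA\oplus G^-$ is sound and strongly complete for $\LS(k,l,m,n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $l=n=0$;
\item[(b)] $k=l=0$ and $m\ge1$;
\item[(c)] $k=n=0$, $l=1$ and $m\ge1$;
\item[(d)] $k\ge1$, $l=1$, $m=k+1$ and $n=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem.cover}. Let $\F$ be a serial frame satisfying (\ref{eq.guard}). In cases (a)--(c), $\F_-$ belongs to the class, and the identity is a morphism from $\F_-$ to $\F$. This is immediate in (a). In (b) and (c), let $xR_-^mz$, so that $x$ is not terminal. Then (\ref{eq.guard}) gives $zR^nx$ in (b) and $xRz$ in (c), and these paths are proper.

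In case (d), we claim that $xR_-^jy$ and $xR_-^{j+1}z$ imply $yRz$, for all $j\ge k$. For $j=k$ this is (\ref{eq.guard}). For $j>k$, let the paths be $y_0\dots y_j$ and $z_0\dots z_{j+1}$. By (\ref{eq.guard}) we have $y_kRz_{k+1}$, and $y_k$ is not terminal. Hence $y_1R_-^{j-1}y$ and $y_1R_-^jz$, and the induction hypothesis applies.

Given a state $r$, take the tree of proper paths from $r$. For each $j\ge k$, add arrows from all paths of length $j$ to all paths of length $j+1$. Every arrow increases length by one, so the result is in $\LS(k,1,k+1,0)$. By the claim, the map sending a path to its last state is a homomorphism to $\F$. By Fact~\ref{fact.morph}(ii) it is a morphism, and it covers $r$.
\end{proof}

\subsection{Systems for $k\ge1$}\label{sec.two}

The idea here is that a state of sufficient height can reach dead ends only by short paths.

\begin{lemma}\label{lem.height}
The following hold in every frame in $\LS(k,l,m,n)$, where $k\le m$.
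\begin{enumerate}
\item[(i)] If $n\ge1$, then every state with an $m$-predecessor has infinite height, and no dead end is reachable from it.
\item[(ii)] If $n\ge1$ or $m<k+l$, then every state of height at least $m$ has infinite height.
\item[(iii)] If $k\ge1$ and $x$ has infinite height, then so does every state in $R^j(x)$ with $j\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $xR^mz$, then $x$ has a $k$-successor, so $z$ has an $n$-successor and is not a dead end. Every successor of $z$ again has an $m$-predecessor.

(ii) For $n\ge1$ use (i). For $n=0$ we have $R^m\subseteq R^{k+l}$, so any path of length at least $m$ can be replaced with a longer one from the same state.

(iii) First let $xR^ky$. If $n\ge1$, then $y$ reaches a state in $R^{m+n}(x)$, and (i) applies. If $n=0$, then $\emptyset\ne R^{m+i}(x)\subseteq R^{l+i}(y)$ for all $i$. This settles $j=k$. Given a path $x_0\dots x_j$ from $x$ with $j>k$, we now know that $x_k$ has infinite height. So does $x_1$, as $k\ge1$, and we conclude by induction on $j$.
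\end{proof}

Accordingly, we shall unravel the first few steps of a serial frame, turning the terminal states met there into dead ends.

\begin{definition}[Partial unravelling]\label{def.unr}
Let $r$ be a state of a serial frame $\F=\lr{S,R}$, let $\kappa\ge1$, and put $D=\bigcup_{j\ge\kappa}R^j(r)$. The domain of $\mathcal{U}(\F,r,\kappa)$ is the disjoint union of $D$ and the set of proper paths from $r$ of length less than $\kappa$. We call the latter \emph{path-states}. The arrows are:
\begin{itemize}
\item those of $R$ within $D$;
\item $\pi\to\pi x$, whenever both are path-states;
\item $\pi\to x$, where $x\in D$, whenever $\pi x$ is a proper path of length $\kappa$.
\end{itemize}
The map $f$ sends each path-state to its last state and is the identity on $D$.
\end{definition}

By Fact~\ref{fact.morph}(ii), $f$ is a morphism to $\F$, and $r$ is in its range.

Let $\Sigma$ be a nonempty set of quadruples $(k,l,m,n)$ with $1\le k\le m$, and let $\LS(\Sigma)$ be the intersection of the corresponding classes. Let $\kappa$ be the least $k$ occurring in $\Sigma$. A number $\mu\ge\kappa$ is a \emph{threshold} for $\Sigma$ if, throughout $\LS(\Sigma)$, every state of height at least $\mu$ has infinite height. The set $T(\Sigma,\mu)$ consists of the following axioms, for each quadruple in $\Sigma$ with its formula $g$:
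\[
\begin{array}{lll}
\text{T1}&\lr{\mu}_{q_0}\top\to\bx^i\neg\big(\lr{\kappa-i}_{q_1}\dm^{k-\kappa+i}\bx^lp\land\lr{\kappa-i}_{q_2}\dm^{m-\kappa+i}\bx^n\neg p\big)&(0\le i<\kappa)\\[2pt]
\text{T2}&\lr{\mu}_{q_0}\top\to\bx^ig^\bx&(\kappa\le i<\mu)\\[2pt]
\text{T3}&\bx^\mu g^\bx
\end{array}
\]

\begin{proposition}\label{prop.Tsound}
If $\mu$ is a threshold for $\Sigma$, then $T(\Sigma,\mu)$ is valid on $\LS(\Sigma)$.
\end{proposition}

\begin{proof}
Let $x$ be a state of a model based on a frame in $\LS(\Sigma)$. Observe that $g^\bx$ holds at dead ends, where it reduces to $p\to p$. If $x$ has height less than $\mu$, then $\lr{\mu}_{q_0}\top$ fails at $x$ and $R_+^\mu(x)$ consists of dead ends. So all the axioms hold at $x$.

Otherwise $x$ has infinite height. By Lemma~\ref{lem.height}(iii), $D=\bigcup_{j\ge\kappa}R^j(x)$ is a serial generated subframe. Thus $R$ and $R_+$ agree on $D$, and $g^\bx$ holds throughout $D$. For $i\ge\kappa$, each state in $R_+^i(x)$ is a dead end or lies in $D$. This gives T2 and T3.

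Suppose that the conjunction in T1 holds at some $x'\in R_+^i(x)$. We obtain $R_+$-paths from $x$ through $x'$ to states $y\vDash\bx^lp$ and $z\vDash\bx^n\neg p$. The first $\kappa$ steps of each path are proper, and the remaining steps lie in $D$. Hence $x'R^ky$ and $x'R^mz$. A state in $R^l(y)\cap R^n(z)$ now satisfies both $p$ and $\neg p$, a contradiction.
\end{proof}

\begin{lemma}\label{lem.tall}
Let $\F$ be a serial frame validating $T(\Sigma,\mu)$. If there is a proper path of length $\mu$ from $r$, then $\mathcal{U}(\F,r,\kappa)\in\LS(\Sigma)$.
\end{lemma}

\begin{proof}
Fix $(k,l,m,n)\in\Sigma$. The frame condition holds in $\F$ at each state of $R^j(r)$ with $j\ge\kappa$: use T2 at $r$ if $j<\mu$, and T3 at a $\mu$-predecessor otherwise. As $D$ is a generated subframe of both frames, the condition holds at these states in the unravelling too.

Let $\pi$ be a path-state of length $i$, with paths of lengths $k$ and $m$ to $y$ and $z$. Both paths enter $D$ after exactly $\kappa-i$ steps, and $\kappa-i\le k\le m$. So $y,z\in D$, and the images under $f$ of these first $\kappa-i$ steps are proper. By T1 at $r$, there is a $w\in R^l(y)\cap R^n(z)$. The paths to $w$ lie in $D$, as required.
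\end{proof}

\begin{theorem}\label{thm.two}
Let $\Sigma$ be a nonempty set of quadruples, each satisfying $1\le k\le m$ and either $n\ge1$ or $m<k+l$. Let $\mu$ be the least $m$ occurring in $\Sigma$. Then $\KCA\oplus T(\Sigma,\mu)$ is sound and strongly complete for $\LS(\Sigma)$. If $\Sigma$ is finite, so is $T(\Sigma,\mu)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.height}(ii), $\mu$ is a threshold, which gives soundness. Let $r$ be a state of a serial frame $\F$ validating the axioms. If there is a proper path of length $\mu$ from $r$, then $r$ is covered by Lemma~\ref{lem.tall}. Otherwise the subframe of $\F_-$ generated by $r$ has no path of length $\mu$. It then belongs to $\LS(\Sigma)$ vacuously, and its inclusion into $\F$ is a morphism. Now apply Lemma~\ref{lem.cover}.
\end{proof}

We next treat $\LS(k,1,m,0)$ with $k\ge1$ and $m\ge k+2$. Here the condition is not vacuous on frames of finite height, and further axioms are needed.

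For a tree $A$, with arrows directed away from its root $\rho$, let $A^*$ be the least extension of its relation satisfying the Horn condition `$xR^ky$ and $xR^mz$ imply $yRz$'. This condition is preserved under inverse images. So a homomorphism from $A$ to a frame in $\LS(k,1,m,0)$ is also a homomorphism from $A^*$.

Let $A$ be finite and let $a\to b$ be an arrow of $A^*$. Working upwards from the leaves, define $\chi_u$ for each node $u$ as the conjunction of the following:
\begin{itemize}
\item $\dm\chi_v$ for each child $v$ of $u$;
\item $\bullet q_u$, if $u$ is not a leaf;
\item $\bx p$, if $u=a$;
\item $\neg p$, if $u=b$.
\end{itemize}
Put $H(A,a,b):=\neg\chi_\rho$. On a serial frame $\F$, the validity of this axiom implies that $h(a)Rh(b)$ for every homomorphism $h:A\to\F_-$. Let $H_\mu$ be the finite set of these axioms for the trees, taken up to isomorphism, of height less than $\mu$ with at most $2\mu^2$ nodes.

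\begin{theorem}\label{thm.horn}
Let $k\ge1$, $m\ge k+2$, $\Sigma=\{(k,1,m,0)\}$ and $\mu=2m-k-1$. Then $\KCA\oplus(T(\Sigma,\mu)\cup H_\mu)$ is sound and strongly complete for $\LS(k,1,m,0)$.
\end{theorem}

\begin{proof}
We first show that $\mu$ is a threshold. Note that $\mu\ge m+1$, and let $x_0\dots x_\mu$ be a path in a frame of the class. Then $x_kRx_m$. Using this arrow we get $x_0R^mx_\mu$, and hence $x_kRx_\mu$. Now $x_1R^kx_\mu$ and $x_1R^mx_{m+1}$, so $x_\mu Rx_{m+1}$. Thus $x_0$ reaches a cycle. By Prop.~\ref{prop.Tsound}, $T(\Sigma,\mu)$ is sound.

If $\chi_\rho$ were satisfied on a frame $\F$ of the class, there would be a homomorphism $h:A\to\F_-$ with $h(a)\vDash\bx p$ and $h(b)\vDash\neg p$. But $h$ is then a homomorphism from $A^*$ to $\F$, so $h(a)Rh(b)$, a contradiction. Thus $H_\mu$ is sound.

For completeness, let $r$ be a state of a serial frame $\F$ validating the axioms. By Lemma~\ref{lem.tall}, we may assume that the tree $A$ of proper paths from $r$ has height less than $\mu$. Let $f$ send each path to its last state. By Fact~\ref{fact.morph}(ii) and Lemma~\ref{lem.cover}, it suffices to show that $f$ is a homomorphism from $A^*$ to $\F$.

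An arrow $a\to b$ of $A^*$ belongs to $A_1^*$ for some finite subtree $A_1$ containing the root. Let $B$ be the set of nodes on the paths from the root to $a$ and to $b$. For each $u\in B$ choose a longest path from $u$ in $A_1$, and let $A_0$ be the subtree consisting of $B$ and the chosen paths. It has at most $2\mu^2$ nodes.

Define a map from $A_1$ to $A_0$ as follows. If the last node of $B$ on the path from the root to $v$ is $u$, at distance $j$ from $v$, send $v$ to the node $j$ steps along the path chosen for $u$. This is a homomorphism fixing $B$, so $a\to b$ is an arrow of $A_0^*$. Therefore $H(A_0,a,b)$ is valid on $\F$. Since $f$ restricts to a homomorphism $A_0\to\F_-$, we obtain $f(a)Rf(b)$.
\end{proof}

\subsection{Systems for $k=0$}

When $k=0$, a witness $w$ may be closer to $x$ than $z$ is. The partial unravelling then needs extra arrows into $D$, and these create new instances of the frame condition. Our axioms provide witnesses for which the new instances can be met.

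Throughout this subsection, $l,n\ge1$ and $d:=m-l\ge2$. For $0\le i<m$, put
$$\theta_i:=p_i\land\bigwedge_{h\le i}\bx^{md-i+h}\dm^{mn}p_h.$$
Let $W(l,m,n)$ consist of $\bx^mg^\bx$ and, for $0\le i<m$, the axioms
$$(\text{W}_i)\qquad\neg\Big(\bx^lp_0\land\dm\big(\bx^lp_1\land\dots\land\dm(\bx^lp_i\land\lr{m-i}_q\dm^i\bx^n\neg\theta_i)\cdots\big)\Big).$$
In particular, $\text{W}_0$ is $\neg(\bx^lp_0\land\lr{m}_q\bx^n\neg\theta_0)$.

\begin{proposition}\label{prop.Wsound}
$W(l,m,n)$ is valid on $\LS(0,l,m,n)$.
\end{proposition}

\begin{proof}
A state in $R_+^m(x)$ is a dead end or, by Lemma~\ref{lem.height}(i), generates a serial subframe. In both cases it satisfies $g^\bx$.

Next, frames in the class satisfy
\begin{equation}\label{eq.iter}
xR^{l+sd}u\quad\Longrightarrow\quad R^l(x)\cap R^{sn}(u)\ne\emptyset\qquad(s\ge0).
\end{equation}
This is trivial for $s=0$. For $s>0$, apply the frame condition to the last $m$ steps of the path. This gives $u'\in R^n(u)$ with $xR^{l+(s-1)d}u'$, and we conclude by induction.

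Suppose that $\text{W}_i$ fails at $x_0$. Then there is an $R_+$-path $x_0\dots x_{i+m}$ such that $x_{m-1}$ is not terminal, $x_h\vDash\bx^lp_h$ for $h\le i$, and $x_{i+m}\vDash\bx^n\neg\theta_i$. Its first $m$ steps are proper, and by Lemma~\ref{lem.height}(i) no dead end is reachable from $x_m$. So it is an $R$-path, and there is a $w\in R^l(x_i)\cap R^n(x_{i+m})$. Clearly $w\vDash p_i$.

Let $h\le i$ and $u\in R_+^{md-i+h}(w)$. No dead end is reachable from $w$, so $x_hR^{l+md}u$. By (\ref{eq.iter}), $u\vDash\dm^{mn}p_h$. Thus $w\vDash\theta_i$, a contradiction.
\end{proof}

\begin{theorem}\label{thm.one}
Let $l,n\ge1$ and $m\ge l+2$. If $l\le n$ or $m=l+2$, then $\KCA\oplus W(l,m,n)$ is sound and strongly complete for $\LS(0,l,m,n)$.
\end{theorem}

\begin{proof}
Let $r$ be a state of a serial frame $\F$ validating the axioms, and let $D=\bigcup_{j\ge m}R^j(r)$. By Prop.~\ref{prop.Wsound} and Lemma~\ref{lem.cover}, we need only cover $r$. By $\bx^mg^\bx$, the frame condition holds at all states of $D$. We record two further properties of $\F$.
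\begin{enumerate}
\item[(A)] If $z\in D$ and a terminal state $t$ is reachable from $z$, then $zR^lt$.
\item[(B)] Let $i<m$, and let $x_0\dots x_{i+m}$ be a path with $x_{m-1}$ not terminal. Then there is a $w\in R^l(x_i)\cap R^n(x_{i+m})$ such that $x_hR^lt$ for all $h\le i$ and all terminal $t\in R^m(w)$.
\end{enumerate}
We prove (A) by induction on the distance from $z$ to $t$. Clearly $tR^lt$. If $zRz'$ and $z'R^lt$, then $zR^mt$, and the witness for this pair can only be $t$. For (B), use $\text{W}_i$ with $V(p_h)=R^l(x_h)$ and $V(q)=\{x_{m-1}\}$ to find $w\in R^n(x_{i+m})$ satisfying $\theta_i$. Since $md-i+h>m$, each terminal $t\in R^m(w)$ satisfies $\dm^{mn}p_h$, and hence $p_h$.

Call an infinite path $x_0x_1\dots$ from $r$ \emph{admissible} if either $x_{m-1}$ is not terminal, or $x_hR^lx_{m-1}$ for all $h<m$. Call a finite path from $r$ \emph{safe} if all its infinite extensions are admissible. Let $\G$ be $\mathcal{U}(\F,r,m)$ with an added arrow from a path-state $\pi$ to $x\in D$ whenever $\pi x$ is a proper and safe path. Proper paths of length $m$ are safe, so \emph{all} arrows of $\G$ from path-states into $D$ are of this kind. By Fact~\ref{fact.morph}(ii), $f$ is still a morphism.
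\begin{enumerate}
\item[(C)] Let $\pi=x_0\dots x_i$ be a path-state with $x_i$ not terminal. If $\pi$ has a safe extension $x_0\dots x_{i+l}$ ending in $w\in D$, then $w$ is an $l$-successor of $\pi$ in $\G$.
\end{enumerate}
To see this, let $j$ be least such that $j=i+l$, or $j=m$, or $x_j$ is terminal. Then $i<j\le m$ and $x_0\dots x_j$ is proper. In each of the three cases this path is safe and $x_j\in D$; in the last case, $x_j=w$ and the two paths have the same infinite extension. So in $\G$ we can follow path-states from $\pi$ to $x_0\dots x_{j-1}$, step to $x_j\in D$, and continue to $w$.

It remains to verify the frame condition in $\G$ at a path-state $\pi=x_0\dots x_i$. Take a path of length $m$ in $\G$ from $\pi$ to $z$. Then $x_i$ is not terminal and $z\in D$. The image of this path extends $\pi$ to a path $x_0\dots x_{i+m}$, which is safe because it has a safe initial segment. By (C), it suffices to extend $\pi$ by $l$ steps to a safe path ending in $R^n(z)$.

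We shall use the following observation.
\begin{enumerate}
\item[(D)] If $t$ is terminal and $x_hR^lt$ for all $h\le i$, then any extension of $\pi$ by a path of length $l$ to $t$ is safe.
\end{enumerate}
Indeed, on its unique infinite extension the only terminal state is $t$, and every state has $t$ as an $l$-successor.

If $x_{m-1}$ is terminal, then it equals $z$, and $x_hR^lz$ for all $h\le i$ by safety. Since $z\in R^n(z)$, we are done by (D). Otherwise take $w$ as in (B), and let $\pi'$ extend $\pi$ by a path of length $l$ to $w$. If an infinite extension of $\pi'$ has a terminal state $t$ in position $m-1$, then $t\in R^m(w)$. We distinguish three cases.
\begin{itemize}
\item $R^m(w)$ contains no terminal state. Then $\pi'$ is safe.
\item $m=l+2$. Consider an infinite extension of $\pi'$ with a terminal state $t$ in position $m-1$. The states in positions $1,\dots,m-1$ reach $t$ in at most $l$ steps, hence in exactly $l$ steps. Moreover $x_0R^lt$ by (B). So $\pi'$ is safe.
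\item $l\le n$ and $R^m(w)$ contains a terminal state $t$. By (A) we have $zR^lt$, and so $t\in R^n(z)$. By (B) and (D), $\pi$ has a safe extension by $l$ steps that ends in $t$.
\end{itemize}
These cases are exhaustive, so $\G\in\LS(0,l,m,n)$.
\end{proof}

\section{Non-finite axiomatizability}\label{sec.neg}

We now show that for $k=0$ the results above cannot be extended. The strategy is a standard one: frame formulas in the style of Fine~\cite{Fine74} are combined with a pigeonhole argument on valuations, as in~\cite{MSS79}. The work lies in finding the frames.

\begin{lemma}\label{lem.nfa}
Let $\CC=\LS(k,l,m,n)$. Suppose that for every $\nu$ there is a finite frame $\F$ such that:
\begin{enumerate}
\item[(i)] some state of $\F$ is not covered by $\CC$;
\item[(ii)] for every model $\M$ on $\F$ interpreting $\nu$ variables, there is a model $\mathcal{N}$ on a frame in $\CC$ such that every state of $\M_+$ is bisimilar to a state of $\mathcal{N}_+$.
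\end{enumerate}
Then $\Log(\CC)$ has no axiomatization with a bound on the number of variables in each axiom.
\end{lemma}

\begin{proof}
Suppose that $\Log(\CC)=\KCA\oplus\Gamma$, where each member of $\Gamma$ has at most $\nu$ variables, and take $\F=\lr{S,R}$ for this $\nu$. By (ii) and Prop.~\ref{prop.box}, $\F$ validates $\Gamma$, and hence $\Log(\CC)$.

Take a variable $p_x$ for each $x\in S$. Let $\delta$ say that exactly one $p_x$ is true and that, for every $x$,
$$p_x\to\bigwedge_{y\in R_+(x)}\dm p_y\land\bx\bigvee_{y\in R_+(x)}p_y.$$
For any $r\in S$, the set $\{p_r\}\cup\{\bx^j\delta\mid j\ge0\}$ is satisfiable on $\F$. So each of its finite subsets is satisfiable on $\CC$. As $\CC$ is elementary, compactness gives a state of a model on a frame in $\CC$ that satisfies the whole set. The subframe generated by this state is in $\CC$, and $\delta$ holds throughout it. Sending each of its states to the $x$ for which it satisfies $p_x$ defines a morphism covering $r$. This contradicts (i).
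\end{proof}

When a morphism $f$ is fixed, we say that $a$ lies \emph{over} $f(a)$.

\subsection{The case $n=0$}

The condition is now $R^m\subseteq R^l$. In a frame satisfying it, a state over a terminal state may be forced to have a successor, although $\LCA$ cannot detect this. Our frames pass the obligation to see such a state along an arbitrarily long chain, at the end of which it cannot be met.

\begin{theorem}\label{thm.neg0}
If $l\ge2$ and $m\ge l+2$, then $\Log(\LS(0,l,m,0))$ has no axiomatization with a bounded number of variables.
\end{theorem}

\begin{proof}
Given $\nu$, put $N=2^\nu$ and $d=m-l$. The frame $\F$ has a lower and an upper part. The \emph{lower part} has states $t$, $x$, $y_0,\dots,y_N$, $z_0,\dots,z_N$, $u_0,\dots,u_{N-1}$, joined as follows, where each path has its own new interior states:
\begin{itemize}
\item two paths from $x$ to $t$, of lengths $m$ and $l-1$;
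\item for $i\le N$, an arrow $y_i\to t$ and a path $Q_i$ of length $m-2$ from $z_i$ to $y_i$;
\item for $i<N$, an arrow $u_i\to z_i$, a path of length $l$ from $z_i$ to $t$, and a path $P_i$ of length $l-1$ from $u_i$ to $y_{i+1}$.
\end{itemize}
We \emph{mark} the arrow $y_0\to t$, the arrows $u_i\to z_i$, and all arrows of the paths $Q_i$.

The \emph{upper part} has a state $c$, which sees every state of $\F$ including itself. For each marked arrow $e=(v,w)$ it also has a chain
$$a^e_0\to a^e_1\to\dots\to a^e_{l-1},$$
where in addition $a^e_{l-2}$ sees $v$, and $a^e_{l-1}$ sees every state of $\F$ except $w$. The only terminal state is the dead end $t$. By construction,
\begin{equation}\label{eq.force}
\text{every path of length $l$ from $a^e_0$ to $w$ in $\F_+$ ends with the arrow $e=(v,w)$.}
\end{equation}
We verify the two conditions of Lemma~\ref{lem.nfa}.

\medskip\noindent\emph{Condition (i).} Suppose that $c$ is in the range of a morphism from a frame $\G=\lr{S,R}$ with $R^m\subseteq R^l$. Then $R^{l+sd}\subseteq R^l$ for all $s\ge0$.

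For a marked $e$, prolong the cycle $c,a^e_0,\dots,a^e_{l-1},c$ by loops at $c$ until its length is congruent to $1$ modulo $d$, and traverse it $d$ times. Concatenate these paths, for all marked $e$, into a proper path $\sigma$ from $c$ to $c$. For each $e$ and each residue modulo $d$, $\sigma$ visits $a^e_0$ at a point where the number of remaining steps has that residue and is at least $l$.

Let $J$ be the number of marked arrows. By Fact~\ref{fact.morph}(i), there are states $c_J,\dots,c_0$ over $c$ with a path over $\sigma$ from each $c_{j+1}$ to $c_j$. Let $S_j$ be the set of states reachable from $c_j$. We claim:
\begin{quote}
$(\ast)$ If $e=(v,w)$ is marked, $j<J$, and $\hat w\in S_j$ lies over $w$, then $\hat w$ has a predecessor in $S_{j+1}$ lying over $v$.
\end{quote}
Indeed, on the path from $c_{j+1}$ to $c_j$ we can choose a state $\hat a$ over $a^e_0$ such that $\hat aR^{l+sd}\hat w$ for some $s\ge0$. Then $\hat aR^l\hat w$, and (\ref{eq.force}) applies. Below, $(\ast)$ is used once for each marked arrow, and all other states are found by following arrows forwards. So its hypothesis $j<J$ can always be met.

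Lift from $c_0$ the arrow $c\to x$ followed by the long path to $t$. We get $\hat x$ over $x$ and $t_0$ over $t$ with $\hat xR^mt_0$, and hence $\hat xR^lt_0$. The only path of length $l$ from $x$ to $t$ in $\F_+$ is the short path followed by the loop at $t$. So there is a $t_1\in S_0$ over $t$ with $t_1Rt_0$.

We show by induction that for each $i\le N$ some $\hat y_i$ over $y_i$ sees $t_1$. For $i=0$, use $(\ast)$. Given $\hat y_i$ with $i<N$, apply $(\ast)$ backwards along $Q_i$ and $u_i\to z_i$. This yields $\hat u_i$ over $u_i$ with $\hat u_iR^{m-1}\hat y_iRt_1$, so $\hat u_iR^lt_1$. In $\F$ there are three paths from $u_i$ to $t$, of lengths $m$, $l+1$ and $l$. Hence the image of a path of length $l$ from $\hat u_i$ to $t_1$ must be $P_i$ followed by $y_{i+1}\to t$. This provides $\hat y_{i+1}$.

Finally, apply $(\ast)$ along $Q_N$ to get $\hat z_N$ over $z_N$ with
$$\hat z_N\,R^{m-2}\,\hat y_N\,R\,t_1\,R\,t_0.$$
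Then $\hat z_NR^lt_0$. But the distance from $z_N$ to $t$ in $\F$ is $m-1>l$, a contradiction.

\medskip\noindent\emph{Condition (ii).} Let $\M$ be a model on $\F$ for $\nu$ variables. There are $i<j\le N$ such that $y_i$ and $y_j$ agree on these variables. Form $\mathcal{N}$ as follows:
\begin{itemize}
\item redirect the last arrow of $P_{j-1}$ from $y_j$ to $y_i$;
\item add a state $t'$ with the same valuation as $t$, and an arrow $t'\to t$;
\item add arrows to $t'$ from $y_0,\dots,y_{j-1}$, from the penultimate state of the short path from $x$ to $t$, and from every upper state that sees $t$.
\end{itemize}
Every state that sees $t'$ also sees $t$. Hence the identity on $\M$, together with the pairs $(y_j,y_i)$ and $(t,t')$, is a bisimulation between $\M_+$ and $\mathcal{N}_+$. We check that $R^m\subseteq R^l$ holds in $\mathcal{N}$.

Each upper state has every state as an $l$-successor. For $c$, and for $a^e_h$ with $h\ge1$, this is because they reach $c$ in at most $l-1$ steps. For $a^e_0$ with $e=(v,w)$, the paths through $a^e_{l-1}$ miss only $w$, and also $t'$ when $w=t$. These states are reached through $v$, since $v=y_0$ when $w=t$.

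Among the other states, only $x$, the $z_h$ and the $u_h$ can have height at least $m$.
\begin{itemize}
\item The only $m$-successor of $x$ is $t$. It is reached in $l$ steps through $t'$.
\item The state $z_h$ has an $m$-successor only if $h<j$, and then this is $t$. Since $h<N$, there is a path of length $l$ from $z_h$ to $t$.
\item A path of length $m$ from $u_h$ runs along $Q_h$, since all other paths from $u_h$ have length at most $l+1<m$. It ends in $t$ or, if $h<j$, possibly in $t'$. The end of $P_h$ sees $t$. If $h<j$, then after the redirection this end is among $y_0,\dots,y_{j-1}$, so it sees $t'$ too.
\end{itemize}
Thus $\mathcal{N}$ is based on a frame in $\LS(0,l,m,0)$.
\end{proof}

\subsection{The case $n\ge1$}

Here the obstruction is different. One of many routes to a witness has to be chosen, and each route is spoiled by its own terminal state. A similar pattern underlies Hughes's logic of the frames in which every state sees a reflexive state~\cite{Hughes90}.

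\begin{theorem}\label{thm.neg1}
If $1\le n<l$ and $m\ge l+3$, then $\Log(\LS(0,l,m,n))$ has no axiomatization with a bounded number of variables.
\end{theorem}

\begin{proof}
Given $\nu$, put $N=2^\nu+1$. The frame $\F$ has a generated subframe with domain
$$E=\{c,e\}\cup\{z_0,\dots,z_{n-1}\}\cup\{v_2,\dots,v_{l+1}\}\cup\{t_1,\dots,t_N\},$$
and further states $r$, $a_1,\dots,a_N$, $b_1,\dots,b_{l-1}$. Its arrows are as follows:
\begin{itemize}
\item $c$ and $e$ see every state of $E$;
\item $z_0\to\dots\to z_{n-1}$, and $z_{n-1}$ sees $e$ and $v_l$;
\item $v_2\to\dots\to v_{l+1}$, and $v_{l+1}\to t_j\to t_j$ for all $j$;
\item $r\to b_1\to\dots\to b_{l-1}$, and $b_{l-1}$ sees every state of $E\setminus\{e,v_l\}$;
\item $r\to a_i\to v_2$ for all $i$, and $a_i\to t_j$ for all $j\ne i$.
\end{itemize}
This frame is serial. The $n$-successors of $z_0$ are $e$ and $v_l$, and the $l$-successors of $r$ are the states of $E\setminus\{e\}$. Every path of length $l$ from $r$ to $v_l$ starts with some arrow $r\to a_i$. The distance from $a_i$ to $t_i$ is $l+1$. Again we use Lemma~\ref{lem.nfa}.

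\medskip\noindent\emph{Condition (i).} Suppose that $\hat r$ lies over $r$ for a morphism from $\lr{S,R}\in\LS(0,l,m,n)$. There is a proper path of length $m$ from $r$ to $z_0$, running through the $b_h$ and looping at $c$. So $\hat rR^m\hat z$ for some $\hat z$ over $z_0$. Take $\hat w\in R^l(\hat r)\cap R^n(\hat z)$. It must lie over $v_l$. Hence $\hat aR^{l-1}\hat w$ for some $i$ and some $\hat a$ over $a_i$.

By Lemma~\ref{lem.height}(i), no dead end is reachable from $\hat w$. So the path $v_l,v_{l+1},t_i,\dots,t_i$ of length $m-l+1$ lifts to an $R$-path from $\hat w$, and $\hat aR^m\hat t$ for some $\hat t$ over $t_i$. Any state in the nonempty set $R^l(\hat a)\cap R^n(\hat t)$ lies over $t_i$. Thus $t_i$ is an $l$-successor of $a_i$, a contradiction.

\medskip\noindent\emph{Condition (ii).} Let $\M$ be a model on $\F$ for $\nu$ variables, and take $i\ne j$ such that $t_i$ and $t_j$ agree on them. Form $\mathcal{N}$ as follows:
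\begin{itemize}
\item add the arrow $a_i\to t_i$;
\item add a copy of the submodel on $\{v_2,\dots,v_{l+1},t_1,\dots,t_N\}$, with its loops removed;
\item for every $h\ne i$, redirect all arrows leaving $a_h$ to the corresponding copies.
\end{itemize}
Relate each state of $\M$ to itself and to its copy, if any, and relate $t_j$ to $t_i$. This is a bisimulation between $\M_+$ and $\mathcal{N}_+$.

In $\mathcal{N}$, the copies and the $a_h$ with $h\ne i$ have height at most $l+1$, and paths from $r$ through them have length at most $l+2<m$. So these states have no $m$-successors, and all $m$-successors of the remaining states lie in $E$. Every state of $E$ has a successor in $E\setminus\{e\}$, and hence an $n$-successor there. The frame condition therefore holds at any state whose $l$-successors include $E\setminus\{e\}$.

This applies to $r$, which still reaches $v_l$ through $a_i$. It also applies to $c$, $e$, the $z_h$ and the $b_h$, since they reach $c$ or $e$ in at most $l-1$ steps; here we use $n<l$. For $a_i$, the $v_h$ and the $t_h$, every $m$-successor is among $t_1,\dots,t_N$ and is also an $l$-successor, so it serves as its own witness. Thus $\mathcal{N}$ is based on a frame in $\LS(0,l,m,n)$.
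\end{proof}

We can now collect the cases.

\begin{proof}[Proof of Thm.~\ref{thm.main}]
Let $k=0$. If $m\le l+1$, use Cor.~\ref{cor.easy}, so assume $m\ge l+2$. If $l=0$, or $l=1$ and $n=0$, use Thm.~\ref{thm.guard}(b) or (c). If $l,n\ge1$ and either $l\le n$ or $m=l+2$, use Thm.~\ref{thm.one}. This covers the parameters satisfying the condition in (1). The others have either $n=0$, $l\ge2$ and $m\ge l+2$, or $1\le n<l$ and $m\ge l+3$. They fall under Thms.~\ref{thm.neg0} and~\ref{thm.neg1}.

Let $k\ge1$. If $n\ge1$ or $m<k+l$, use Thm.~\ref{thm.two}. Otherwise the hypothesis of (2) gives $n=0$, $l\le1$ and $m\ge k+l$. Then use Thm.~\ref{thm.guard}(a) if $l=0$, Thm.~\ref{thm.guard}(d) if $l=1$ and $m=k+1$, and Thm.~\ref{thm.horn} if $l=1$ and $m\ge k+2$.
\end{proof}

\section{Concluding words}

We have extended the completeness theorems for $\LCA$ to infinite families of Lemmon--Scott classes, and determined exactly which of the axioms $\Box^lp\to\Box^m\Diamond^np$ have a finitely axiomatizable logic of contingency and accident. The smallest failures of the two kinds are $\Box^2p\to\Box^4p$ and $\Box^2p\to\Box^5\Diamond p$. The failures are caused entirely by dead ends: by Cor.~\ref{cor.transfer}, the serial frames of any Lemmon--Scott class are axiomatized by the single schema $g^\bx$.

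Several questions remain. The first is the status of $\LS(k,l,m,0)$ for $k\ge1$, $l\ge2$ and $m\ge k+l$. Another is to find transparent infinite axiomatizations in the negative cases. One may also ask where the boundary of finite axiomatizability lies when contingency or accident is the only primitive modality.

\end{document}
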